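# COMPARING LEAST SQUARES FITS UNDER QUALITATIVE SMOOTHNESS ASSUMPTIONS

Claude

*Autonomous unpublished manuscript*

> A regression function whose $(m-1)$st derivative has a bounded number of monotone pieces is estimated by least squares at the rate $n^{-m/(2m+1)}$. We ask how far the fits with different numbers of pieces are from one another. For every $m$, all fits with at most $l$ pieces whose class contains the regression function agree up to the order $(l\log n/n)^{1/2}$. If a class does not contain it, the excess in the residual sum of squares estimates the distance to that class at the same rate. This rate is optimal, and it is much faster than is possible under Hölder conditions.

**1. Introduction.** Suppose that we observe

$$Y_i=\mu(x_i)+\varepsilon_i,\qquad i=1,\dots,n, \tag{1.1}$$

with $n\ge2$ fixed design points $x_1\le\dots\le x_n$ in $I=[0,1]$ and independent centered errors. Fix $m\ge1$. A *shape* $S$ is a partition of $I$ into finitely many intervals, called pieces, each marked as increasing or decreasing. Their endpoints are the breakpoints of $S$. For $0\le D\le\infty$, let $\mathscr K(S,D)$ be the convex set of $(m-1)$-fold integrals $f$ of bounded functions $f^{(m-1)}$ that are weakly monotone on each piece in the marked direction and satisfy $\sup f^{(m-1)}-\inf f^{(m-1)}\le D$. Up to the normalization of $D$, the classes of Mammen (1991) are

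$$\mathscr H_{m,k,D}=\bigcup\{\mathscr K(S,D): S\text{ has at most }k\text{ pieces}\}. \tag{1.2}$$

His shape parameter $T_m(\mu)$ is the smallest $k$ with $\mu\in\mathscr H_{m,k,\infty}$.

In norms and scalar products we identify a function with its vector of values at the design points. We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_n=n^{-1/2}\|\cdot\|$, and $d_n$ for the distance in $\|\cdot\|_n$. Put

$$\Delta(S,D)=\inf_{f\in\mathscr K(S,D)}\|Y-f\|^2,\qquad \Delta_{k,D}=\inf_{f\in\mathscr H_{m,k,D}}\|Y-f\|^2 .$$

The least squares estimator $\hat\mu_{k,D}$ is any minimizer in the closure of $\mathscr H_{m,k,D}$ in $\mathbb R^n$. For sub-Gaussian errors, fixed $k$ and $D<\infty$, and $\mu\in\mathscr H_{m,k,D}$, Theorem 2 of Mammen (1991) gives

$$\|\hat\mu_{k,D}-\mu\|_n=O_P(n^{-m/(2m+1)}). \tag{1.3}$$

Mammen suggested choosing $k$ from the differences $\Delta_{k-1,D}-\Delta_{k,D}$, but did not analyze them.

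How far apart are two of these fits, and what does the difference of their sums of squares measure? Treating the fits separately gives an accuracy of $n^{-m/(2m+1)}$ for the first question and $n^{1/(2m+1)}$ for the second. We show that almost all of the estimation error is common to the fits and cancels. If $\mu\in\mathscr H_{m,k,D}$ and $l\ge k$, then, under mild conditions and with high probability,

$$\|\hat\mu_{l,D}-\hat\mu_{k,D}\|_n\le C\sqrt{\frac{l\log n}{n}},\qquad
\left|\sqrt{\frac{\Delta_{j,D}-\Delta_{l,D}}{n}}-d_n(\mu,\mathscr H_{m,j,D})\right|\le C\sqrt{\frac{l\log n}{n}} \tag{1.4}$$

for all $j\le l$.

The second bound separates qualitative from quantitative smoothness. By (1.3), the two kinds of assumption give the same rate for estimating $\mu$. Over a Hölder ball, however, the distance to the monotone or the convex functions is as hard to estimate as $\mu$ itself, up to logarithms [Juditsky and Nemirovski (2002)]. A bound on $T_m(\mu)$ makes this problem nearly parametric, and Mammen's statistic solves it at the optimal rate.

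The closest work on least squares concerns one unknown breakpoint and $m\le2$. Bellec (2018) and Chatterjee and Lafferty (2019) treat unimodal functions, and Feng, Chen, Han, Carroll and Samworth (2022) treat S-shaped functions. They show that the search for the breakpoint adds only a nearly parametric term to a risk bound. Such bounds do not say that two estimators are close to each other. For $m=1$ closeness follows from the explicit form of isotonic regression. Feng et al. point out that the corresponding localization property fails already for $m=2$.

Differences of constrained likelihoods have been studied for a hypothesis on one value of a monotone function by Banerjee and Wellner (2001), and of a concave function by Doss (2019). Han, Sen and Shen (2022) test a point or a subspace against a convex alternative. In our problem both classes are nonparametric and neither is convex. Dümbgen and Spokoiny (2001) and Baraud, Huet and Laurent (2005) test qualitative hypotheses by multiscale statistics. The nearest precedent for our rate is due to Daskalakis, Diakonikolas and Servedio (2014), who test at a parametric rate whether a $k$-modal discrete distribution is monotone. We know of no earlier result like (1.4) for $m\ge2$.

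Section 2 describes the difference of two fits to the same data. Section 3 gives the statistical consequences, including the number and location of the breakpoints, a normal limit and lower bounds. Sections 4–7 contain the proofs.

**2. Form of the difference of two estimators.** For an interval $J$, let $|J|$ be its length and $N(J)$ the number of $i$ with $x_i\in J$. A subscript $J$ restricts a norm or scalar product to these $i$. We assume that, for some $\kappa\ge1$ and $0<h\le1$,

$$\kappa^{-1}n|J|\le N(J)\le\kappa n|J|\qquad\text{for all intervals }J\subset I\text{ with }|J|\ge h. \tag{2.1}$$

If all spacings are of order $1/n$, then $h$ can be taken of order $1/n$. For a sample from a density bounded away from $0$ and $\infty$, it can be taken of order $\log n/n$, with probability tending to one. For $m=1$, Theorems 1–4 do not need (2.1).

Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $m$, $\kappa$ and the constant $\beta$ in (3.1). Given $D_0<\infty$, put

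$$\omega=D_0\,n^{1/2}h^{m-1/2}\quad\text{if }m\ge2,\qquad\omega=0\quad\text{if }m=1 .$$

An *arc* is a function that is monotone on an interval and zero outside it.

For finite $D$, Helly's theorem shows that $\mathscr K(S,D)$, as a subset of $\mathbb R^n$, is the sum of a compact set and the space of polynomials of degree less than $m$. It is therefore closed, and least squares fits in it exist.

THEOREM 1. *Assume (2.1). Let $f_1$ and $f_2$ be least squares fits to the same vector $y\in\mathbb R^n$ in $\mathscr K(S_0,D_0)$ and $\mathscr K(S,D)$, where $D_0,D<\infty$. Let $B\subset I$ be an open interval containing no breakpoint of $S_0$ or $S$. Then, at the design points in $B$, the difference $u=f_2-f_1$ is a finite sum of arcs $g_1,g_2,\dots$ supported in $B$ with*

$$\sum_{j>L}\|g_j\|\le C\big(e^{-cL}\|u\|_B+\omega\big)\qquad\text{for all }L\ge0. \tag{2.2}$$

*The same holds if $f_2$ is fitted to the observations in $B$ only, or if $\mathscr K(S,D)$ is translated by a function that is constant on $B$.*

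REMARK A. Each fit may have very many knots, but their difference consists essentially of a bounded number of arcs. The proof numbers the arcs from the ends of $B$ inward. Thus (2.2) quantifies Mammen's remark that $D$ affects the estimator only near the breakpoints.

REMARK B. For general convex sets, changing a few constraints can change a fit everywhere. The single constraint $\sum f_i\le0$ reduces the positive orthant to $\{0\}$. For pure noise it raises the residual sum of squares by an amount of order $n$.

**3. Asymptotic results.** Throughout this section we assume (1.1), (2.1) and

$$E\exp(\beta\varepsilon_i^2)\le2\quad\text{for some }\beta>0\text{ and all }i, \tag{3.1}$$

$$\mu\in\mathscr K(S_0,D_0),\qquad S_0\text{ has at most }k\text{ pieces},\qquad\omega^2\le\log n. \tag{3.2}$$

The last condition is void for $m=1$. For $m\ge2$ and spacings of order $1/n$, it allows $D_0$ to grow like $n^{m-1}$. Let $\bar\mu$ be the least squares fit in $\mathscr K(S_0,D_0)$ and put $\bar\Delta=\Delta(S_0,D_0)$. This oracle fit knows both the true breakpoints and the true bound.

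THEOREM 2. *There is an event $\Omega_n$ of probability at least $1-1/n$ on which, for all $l\ge k$ and all $f\in\mathscr H_{m,l,\infty}$,*

$$\|Y-f\|^2\ge\bar\Delta+\tfrac14\|f-\bar\mu\|^2-Cl\log n. \tag{3.3}$$

*In particular, for all $l\ge k$ and $D_0\le D\le\infty$,*

$$0\le\bar\Delta-\Delta_{l,D}\le Cl\log n,\qquad\|\hat\mu_{l,D}-\bar\mu\|_n^2\le Cl\log n/n. \tag{3.4}$$

Hence all estimators with $D\ge D_0$ and $k\le l=o(n^{1/(2m+1)}/\log n)$ coincide with the oracle up to an error of smaller order than (1.3). The next theorem covers classes that need not contain $\mu$.

THEOREM 3. *On $\Omega_n$, for all $l\ge k$, $D_0\le D\le\infty$, $0\le D'\le\infty$ and all shapes $S$ with at most $l$ pieces,*

$$\left|\sqrt{\frac{(\Delta(S,D')-\Delta_{l,D})_+}{n}}-d_n\big(\mu,\mathscr K(S,D')\big)\right|\le C\sqrt{\frac{l\log n}{n}}. \tag{3.5}$$

Taking $D'=D$ and the infimum over shapes with at most $j$ pieces gives the second bound in (1.4).

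We can now complete Mammen's procedure. Fix $D\ge D_0$, for instance $D=\infty$, and put

$$\hat k=\min\{j\ge1:\ \Delta_{j,D}-\Delta_{l,D}\le\lambda l\log n\text{ for all }l>j\}.$$

COROLLARY 1. *Let $k=T_m(\mu)$ and let $\lambda$ be at least the constant in (3.4). Then on $\Omega_n$*

$$\hat k\le k,\qquad\|\hat\mu_{\hat k,D}-\bar\mu\|_n^2\le C(1+\lambda)k\log n/n .$$

*Moreover $\hat k=k$ if $k=1$ or if $d_n^2(\mu,\mathscr H_{m,k-1,D})>C(1+\lambda)k\log n/n$.*

PROOF. By (3.4), $\hat k\le k$. Hence $\Delta_{\hat k,D}\le\Delta_{k,D}+\lambda k\log n\le\bar\Delta+\lambda k\log n$. Insert this in (3.3) and (3.5) with $l=k$. □

COROLLARY 2. *Fix $\mu$, $l\ge k$ and $D\ge D_0$, and let $h=o(n^{-1/(2m)})$. Suppose that near an interior point $z$ the function $\mu^{(m-1)}$ is absolutely continuous and $\pm\operatorname{sign}(x-z)\mu^{(m)}(x)\ge b|x-z|^\alpha$, for one choice of sign and some $b>0$, $\alpha\ge0$. Then on $\Omega_n$, every shape $S$ with at most $l$ pieces and $\Delta(S,D)\le\Delta_{l,D}+1$ has a breakpoint within $O((\log n/n)^{1/(2m+2\alpha+1)})$ of $z$.*

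PROOF. By (3.5), some $f\in\mathscr K(S,D)$ has $\|f-\mu\|^2=O(\log n)$. Suppose that $S$ has no breakpoint in $[z-\delta,z+\delta]$, where $\delta\ge6mh$ is small. On one half of this interval, $f^{(m-1)}$ and $\mu^{(m-1)}$ are monotone in opposite directions. Lemma 1(iii) below then bounds $\|f-\mu\|^2$ from below by a multiple of $n\delta^{2m+2\alpha+1}$. □

These are the rates found by Shoung and Zhang (2001) for the mode of the unimodal estimator, and by Feng et al. (2022) for the inflection point of the S-shaped estimator. Here they hold for every $m$ and any fixed number of pieces.

When the distance is slightly larger than the error bound in (3.5), the logarithm disappears from the error.

THEOREM 4. *Fix $k\le l$ and $D_0\le D\le\infty$. Let $\mu$ and the nonrandom shape $S$, with at most $l$ pieces, depend on $n$. Put $d=\sqrt n\,d_n(\mu,\mathscr K(S,D))$ and assume $d/(\log n)^8\to\infty$. Then*

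$$\sqrt{\Delta(S,D)-\Delta_{l,D}}=d+\langle a,\varepsilon\rangle+o_P(1),$$

*where $a$ is the unit vector pointing from the projection of $\mu$ on the closure of $\mathscr K(S,D)$ toward $\mu$.*

For i.i.d. $N(0,\sigma^2)$ errors, the estimate of the distance $d_n(\mu,\mathscr K(S,D))$ is thus asymptotically normal with variance $\sigma^2/n$, as if the direction $a$ were known. The last theorem shows that the orders in Theorems 2 and 3 are the right ones.

THEOREM 5. *Let the errors be i.i.d. $N(0,\sigma^2)$ with $\sigma>0$, and let $h=o(n^{-1/(2m)})$.*

(i) *Fix $\mu$, $k$ and $D_0$. There is $c>0$ such that, with probability tending to one,*

$$\Delta_{k,\infty}-\Delta_{l,\infty}\ge c(l-k)\log n\qquad\text{for all }k+m+1\le l\le n^{1/(2m+1)}.$$

(ii) *Fix $0<D<\infty$ and $0<\gamma<1/(4m+2)$. There are $c>0$ and $\mu_{0,n}\in\mathscr H_{m,1,D}$ with the following property. For all sequences $1\le j<l\le n^\gamma$ and all tests of $\mu=\mu_{0,n}$ against*

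$$\mu\in\mathscr H_{m,l,D},\qquad d_n^2(\mu,\mathscr H_{m,j,\infty})\ge c(l-j)\log n/n, \tag{3.6}$$

*the level plus the maximal probability of an error of the second kind is at least $1-o(1)$.*

By (i), the gain from superfluous pieces has the exact order $l\log n$ in the stated range, at every fixed regression function. By (ii), no estimator of the distance improves uniformly on the rate in (1.4), either for fixed $j<l$ or for $2j\le l\le n^\gamma$.

REMARK C. Our constants are not suitable as numerical critical values. In Corollary 1 this can be avoided by letting $\lambda$ tend slowly to infinity. We do not prove the validity of the bootstrap calibration mentioned by Mammen, and we do not know whether (2.1) or the bound on $\omega$ can be dropped for $m\ge2$.

**4. Proof of Theorem 1.** The proof adapts the cutoff and hole-filling arguments of elliptic regularity theory [Widman (1971)]. The resulting decay resembles that of linear spline projections [Douglas, Dupont and Wahlbin (1975)]. Here the two fits have different, data-dependent knots, and we measure distance by counting the zeros of the difference of their Lagrange multipliers. Put $h_1=6mh$.

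LEMMA 1. *Let $g^{(m-1)}$ be monotone on an interval $J$.*

(i) *$J$ can be divided into at most $m$ intervals on which $g$ is monotone.*

(ii) *If $|J|\ge h_1$, then $|g|\le C\|g\|_J(n|J|)^{-1/2}$ on the middle third of $J$.*

(iii) *If $|J|\ge h_1$, then $\|g\|_J\ge cn^{1/2}|J|^{m-1/2}V$, where $V$ is the variation of $g^{(m-1)}$ on the middle ninth of $J$.*

PROOF OF LEMMA 1. A monotone function changes sign at most once, and a continuous function with $p$ monotone pieces at most $p$ times. Repeated integration gives (i).

For (ii), divide each outer third of $J$ into $2m$ equal parts, and keep every second part, beginning at the end of $J$. By (2.1), each kept part contains a design point at which $|g|\le C\|g\|_J(n|J|)^{-1/2}$. These points are at distance at least $|J|/(6m)$ from each other and from the middle third. If the polynomial $p$ of degree less than $m$ interpolates $g$ at $m$ of them, $z_1,\dots,z_m$, then Lagrange's formula gives $|p|\le C\|g\|_J(n|J|)^{-1/2}$ on $J$. Also

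$$g(x)-p(x)=g[z_1,\dots,z_m,x]\prod_r(x-z_r),$$

and the divided differences of order $m$ of $g$ have one sign. Use first the $m$ points on the left, and then $m-1$ points on the left and one on the right. This bounds $g$ on the middle third from both sides.

For (iii), write the middle third as $[z,z+m\delta]$. The $m$th difference of $g$ at $z$ with step $\delta$ is $\delta^{m-1}$ times the integral, with respect to $dg^{(m-1)}$, of the cardinal B-spline on this interval. The B-spline is nonnegative, and at least $c$ on the middle ninth. Now apply (ii). For $m=1$, (iii) follows directly from (ii). □

If $S_0$ and $S$ have opposite directions on $B$, then $u^{(m-1)}$ is monotone there, and Lemma 1(i) proves the theorem. By symmetry we may assume that both directions are increasing.

Let $m=1$. On $B$, each $f_j$ minimizes $\|y-f\|_B$ among increasing functions with values in $[\inf_Bf_j,\sup_Bf_j]$. The solution of this bounded problem is the isotonic regression on $B$, truncated at the two bounds [see Barlow, Bartholomew, Bremner and Brunk (1972)]. So $u$ is a piecewise linear function, with at most four kinks, of one increasing function. It consists of at most five arcs with disjoint supports, and (2.2) follows.

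From now on let $m\ge2$. Put $\phi_t(x)=(x-t)_+^{m-1}/(m-1)!$, and let $\nu_j$ be the nonnegative measure $df_j^{(m-1)}$ on $B$. Note that $\nu_1(B)\le D_0$. The next lemma rests on a characterization like that in Lemma 2 of Mammen (1991).

LEMMA 2. *There is $H\in C^{m-2}(B)$ such that, in the sense of distributions on $B$,*

$$H^{(m)}=(-1)^m\sum_{x_i\in B}u(x_i)\delta_{x_i}, \tag{4.1}$$

*and such that $H\ge0$ $\nu_1$-a.e. and $H\le0$ $\nu_2$-a.e.*

PROOF OF LEMMA 2. Put $G_j(t)=\sum_i(y_i-f_j(x_i))\phi_t(x_i)$, the sum being over the observations used for $f_j$. For $t\in B$, the function

$$f_j+\nu_j(B)\phi_t-\int_B\phi_s\,\nu_j(ds)$$

is admissible. Indeed, its $(m-1)$st derivative is unchanged outside $B$, and inside $B$ it makes its whole increase at $t$. The projection inequality gives $\nu_j(B)G_j(t)\le\int_BG_j\,d\nu_j$ for all $t\in B$. So $\tilde G_j=G_j-\sup_BG_j$ is nonpositive on $B$ and vanishes $\nu_j$-a.e. Take $H=\tilde G_1-\tilde G_2$. The argument applies equally to the two variants in the theorem. □

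Let $t_0$ be the left end of $B$. Recursively, let $t_j$ be the first zero of $H$ in $B$ with $t_j\ge t_{j-1}+h_1$. When there is none, let $t_j$ be the right end of $B$ and stop. Split $A_j=(t_{j-1},t_j]\cap B$ into

$$A_j'=A_j\cap(t_{j-1},t_{j-1}+h_1],\qquad A_j''=A_j\setminus A_j' .$$

In the interior of $A_j''$, $H$ has no zero. So one of $\nu_1,\nu_2$ vanishes there, and $u^{(m-1)}$ is monotone. On $A_j'$, the function $v_j=\int_{A_j'}\phi_t\,\nu_1(dt)$ is increasing, and so is $(u+v_j)^{(m-1)}$. Moreover

$$0\le v_j\le h_1^{m-1}\nu_1(A_j)\ \text{ on }A_j',\qquad\|v_j\|_{A_j'}\le Cn^{1/2}h^{m-1/2}\nu_1(A_j). \tag{4.2}$$

Leaving out the last $A_j$, group the others from the left into blocks $J_1,\dots,J_q$ of $m$ consecutive intervals each. Let $J_{q+1}$ be the union of the at most $m$ intervals not used. Put

$$b_s=\|u\|_{J_s},\qquad w_s=n^{1/2}h^{m-1/2}\nu_1(J_s),\qquad a_s=b_s+w_s .$$

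Then $\sum w_s\le\omega$. By Lemma 1(i) and (4.2),

$$u\mathbf 1_{J_s}\text{ is a sum of at most }m(2m+1)\text{ arcs whose norms add up to at most }Ca_s. \tag{4.3}$$

LEMMA 3. *There is a constant $C_0$ such that $\sum_{i<s<j}b_s^2\le C_0^2(a_i+a_j)^2$ for $1\le i<j\le q$.*

PROOF OF LEMMA 3. Let $s\le q$. The longest of the $2m$ intervals of type $A'$ or $A''$ in $J_s$ has length at least $\max(h_1,|J_s|/(2m))$. Call its middle third $M_s$. Lemma 1(ii) gives

$$\sup_{M_s}|u|\le Ca_s(n|J_s|)^{-1/2}. \tag{4.4}$$

If the interval is of type $A'$, we use here (4.2) and $|J_s|\le2mh_1$.

The function $H$ has at least $m$ zeros in $J_s$. By Rolle's theorem each of $H,\dots,H^{(m-2)}$ has a zero there, and the last has two. So the step function $H^{(m-1)}$ takes both a nonnegative and a nonpositive value. By (4.1) and (2.1), its variation on $J_s$ is at most $(\kappa n|J_s|)^{1/2}b_s$. Integrating from the zeros gives

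$$\sup_{J_s}|H^{(m-r)}|\le|J_s|^{r-1}(\kappa n|J_s|)^{1/2}b_s,\qquad1\le r\le m. \tag{4.5}$$

Choose a smooth $\eta$ with $0\le\eta\le1$ that equals $1$ between $M_i$ and $M_j$, vanishes to the left of $M_i$ and to the right of $M_j$, and satisfies $|\eta^{(r)}|\le C|J_s|^{-r}$ on $M_s$ for $s=i,j$ and $r\le m$. Both $u$ and $\eta H$ are continuous and have measures as $m$th derivatives. Lemma 2 and $m$ integrations by parts yield

$$0\ge\int\eta H\,d(\nu_2-\nu_1)=\langle\eta u,u\rangle_B+(-1)^m\sum_{r=1}^m\binom mr\int_{M_i\cup M_j}u\,\eta^{(r)}H^{(m-r)}\,dt .$$

By (4.4) and (4.5), each integral over $M_s$ is at most $Ca_sb_s$ in absolute value, because the powers of $n$ and $|J_s|$ cancel. Finally $\langle\eta u,u\rangle_B\ge\sum_{i<s<j}b_s^2$. □

Fix an integer $L_0\ge16C_0^2$. Lemma 3 and the Cauchy–Schwarz inequality give

$$b_{i+1}+\dots+b_{i+L_0}\le C_0\sqrt{L_0}\,(a_i+a_{i+L_0+1}).$$

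Put $U_r=\sum_{r<s\le q-r}b_s$, and sum this inequality over $r<i\le q-r-L_0-1$. Every term of $U_{r+L_0}$ occurs $L_0$ times on the left, so

$$U_{r+L_0}\le\tfrac12(U_r+\omega),\qquad r\ge0 .$$

Since $U_0\le U_{L_0}+\sqrt{2L_0}\|u\|_B$, we get first $U_0\le C\|u\|_B+\omega$, and then $U_r\le Ce^{-cr}\|u\|_B+\omega$. Number the arcs in (4.3) in the order $J_{q+1},J_1,J_q,J_2,J_{q-1},\dots$. This proves (2.2). □

**5. Proof of Theorems 2 and 3.** For $z\in\mathbb R^n$ put

$$\tau(z)=\sup\{|\langle z,g\rangle|:\ g\text{ an arc},\ \|g\|\le1\}.$$

LEMMA 4. *For a suitable $C$, the event $\Omega_n=\{\tau(\varepsilon)\le C\sqrt{\log n}\}$ has probability at least $1-1/n$.*

PROOF OF LEMMA 4. Consider $N$ consecutive indices and the set $T$ of increasing vectors on them with norm at most $1$. The projection of a standard normal vector $\xi$ on the cone of increasing vectors has expected squared norm $\sum_{j\le N}1/j$ [see Amelunxen, Lotz, McCoy and Tropp (2014)]. So $E\sup_T\langle\xi,t\rangle\le\sqrt{\log(en)}$. Under (3.1), Talagrand's comparison theorem [see Vershynin (2018), Section 8.6] gives

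$$\sup_T|\langle\varepsilon,t\rangle|\le C\big(E\sup_T\langle\xi,t\rangle+x\big)$$

with probability at least $1-2e^{-x^2}$. Take $x^2=4\log n$ and a union bound over at most $n^2$ runs of indices. □

The next lemma is Andréief's (1886) extension of Chebyshev's inequality for monotone functions.

LEMMA 5. *Let $f^{(m-1)}$ and $g^{(m-1)}$ be increasing on $B$. Let $P_B$ be the projection on the polynomials of degree less than $m$ for $\langle\cdot,\cdot\rangle_B$. Then $\langle f-P_Bf,g\rangle_B\ge0$.*

PROOF OF LEMMA 5. We may assume that $B$ contains more than $m$ distinct design points, since otherwise $f=P_Bf$ at all of them. Form the matrix of scalar products of $(1,x,\dots,x^{m-1},f)$ with $(1,x,\dots,x^{m-1},g)$. Its determinant is $\langle f-P_Bf,g\rangle_B$ times a positive Gram determinant. By the Cauchy–Binet formula it is also a sum of terms $V^2f[z_0,\dots,z_m]\,g[z_0,\dots,z_m]$, where $V$ is the Vandermonde determinant of distinct design points $z_0,\dots,z_m$. These terms are nonnegative. □

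The rest of the argument is deterministic and uses only $\tau(\varepsilon)\le C\sqrt{\log n}$. Fix $l\ge k$ and a shape $S$ with at most $l$ pieces. Put

$$R=\sqrt{l\log n},\qquad\mathscr K_0=\mathscr K(S_0,D_0),\qquad y_t=\mu+t\varepsilon\quad(0\le t\le1).$$

Let $\Pi_0$ be the projection on $\mathscr K_0$, and let $\rho$ denote Euclidean distance. For any closed convex set $\mathscr K$ with projection $\Pi$, the function $t\mapsto\rho^2(y_t,\mathscr K)$ has the continuous derivative $2\langle\varepsilon,y_t-\Pi y_t\rangle$.

The shapes $S_0$ and $S$ have together at most $2l$ breakpoints. They cut $I$ into at most $2l$ open intervals, which we call cells. Suppose that $u$ satisfies the conclusion of Theorem 1 on every cell. Use (2.2) with $L=0$, and count the value at each breakpoint as one more arc. This gives

$$|\langle z,u\rangle|\le C\tau(z)\big(\sqrt l\,\|u\|+l\omega\big),\qquad\text{and so}\qquad|\langle\varepsilon,u\rangle|\le CR(\|u\|+R). \tag{5.1}$$

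STEP 1. We separate the cells. For $D_0\le D^*<\infty$, let $\mathscr K^*$ consist of the functions whose $(m-1)$st derivative, on each cell, is monotone in the direction of $S_0$ with oscillation at most $D^*$. Nothing links different cells, and the values at breakpoints are free. This closed convex set contains $\mathscr K_0$, and its projection $\Pi^*$ is computed cell by cell. So Theorem 1 and (5.1) apply to $u_t^*=\Pi^*y_t-\Pi_0y_t$. The function

$$\Phi(t)=\rho^2(y_t,\mathscr K_0)-\rho^2(y_t,\mathscr K^*)$$

satisfies $\Phi(0)=0$, and $\Phi(t)\ge\|u_t^*\|^2$ by the projection inequality. Hence

$$\Phi'(t)=2\langle\varepsilon,u_t^*\rangle\le CR\sqrt{\Phi(t)+R^2}.$$

Integration gives, with $\mu^*=\Pi^*Y$,

$$\|\mu^*-\bar\mu\|^2\le\bar\Delta-\|Y-\mu^*\|^2\le CR^2. \tag{5.2}$$

The constant does not depend on $D^*$.

STEP 2. We prove Theorem 2. Let $f\in\mathscr K(S,\infty)$, and take $D^*$ at least as large as the oscillation of $f^{(m-1)}$. Define $g=P_Bf$ on each cell $B$ where $S$ and $S_0$ have opposite directions, and $g=f$ elsewhere. Then $g\in\mathscr K^*$.

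The remainder $v=f-g$ is orthogonal to $g$. Lemma 5 gives $\langle\mu,v\rangle\le0$, and Lemma 1(i) gives $\langle\varepsilon,v\rangle\le CR\|v\|$. Therefore

$$\begin{aligned}\|Y-f\|^2&\ge\|Y-g\|^2+\tfrac12\|v\|^2-CR^2\\&\ge\|Y-\mu^*\|^2+\|g-\mu^*\|^2+\tfrac12\|v\|^2-CR^2\\&\ge\bar\Delta+\|\mu^*-\bar\mu\|^2+\|g-\mu^*\|^2+\tfrac12\|v\|^2-CR^2,\end{aligned}$$

where the last line uses (5.2). By the Cauchy–Schwarz inequality, the three terms following $\bar\Delta$ add up to at least $\frac14\|f-\bar\mu\|^2$. This is (3.3). It extends to the closure of the class, and (3.4) follows because $\mathscr K_0\subset\mathscr H_{m,l,D}$.

STEP 3. We prove Theorem 3. Let $D'<\infty$ and $\mathscr K=\mathscr K(S,D')$, with projection $\Pi$. Put

$$u_t=\Pi y_t-\Pi_0y_t,\qquad\Psi(t)=\rho^2(y_t,\mathscr K)-\rho^2(y_t,\mathscr K_0).$$

Step 2 applies with $t\varepsilon$ in place of $\varepsilon$. So for a suitable $C_1$,

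$$W(t):=\Psi(t)+C_1R^2\ge\tfrac14\|u_t\|^2+R^2. \tag{5.3}$$

By Theorem 1 and (5.1), $|W'(t)|=2|\langle\varepsilon,u_t\rangle|\le CR\sqrt{W(t)}$. Hence

$$\big|\sqrt{W(t)}-\sqrt{W(0)}\big|\le CR,\qquad0\le t\le1. \tag{5.4}$$

Now $\Psi(0)=\rho^2(\mu,\mathscr K)$ and $\Psi(1)=\Delta(S,D')-\bar\Delta$. Together with (3.4) and $|\sqrt{x_+}-\sqrt{y_+}|\le\sqrt{|x-y|}$, this proves (3.5). The case $D'=\infty$ follows by letting $D'$ increase. □

**6. Proof of Theorem 4.** We work on $\Omega_n$ with the notation of Step 3. Constants may now depend on $l$ and $D_0$. Put $r_t=y_t-\Pi_0y_t$ and $e_t=\Pi_0y_t-\mu$. We first show that the residuals satisfy a multiresolution bound of the kind that Davies and Kovac (2001) impose as a constraint.

LEMMA 6. *For all intervals $A$ and $0\le t\le1$, $|\langle r_t,\mathbf 1_A\rangle|\le CR\sqrt{N(A)}$. Moreover $\tau(r_t)+\tau(e_t)\le C\log n$.*

PROOF OF LEMMA 6. For $N(A)>0$, let $g=\pm R\,\mathbf 1_A/\sqrt{N(A)}$ and

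$$\Gamma(t)=\rho^2(y_t+g,\mathscr K_0)-\rho^2(y_t,\mathscr K_0).$$

Then $\Gamma(0)\le R^2$ and $\Gamma'(t)=-2\langle\varepsilon,u\rangle$, where $u=\Pi_0(y_t+g)-g-\Pi_0y_t$. The residual map of a projection is nonexpansive, so $\|u\|\le R$. After adding the ends of $A$ to the breakpoints, we may apply Theorem 1 to the translate $\mathscr K_0-g$. Thus (5.1) gives $\Gamma(t)\le CR^2$. Convexity of the squared distance gives $\Gamma(t)\ge2\langle r_t,g\rangle$. This proves the first claim.

Now let $g$ be a nonnegative arc, with values $g_{(1)}\ge g_{(2)}\ge\cdots$ at the design points. Integration over its level sets gives

$$|\langle r_t,g\rangle|\le CR\sum_jg_{(j)}\big(\sqrt j-\sqrt{j-1}\big)\le CR\sqrt{\log(en)}\,\|g\|.$$

Split a general arc into its positive and negative parts, and use $e_t=t\varepsilon-r_t$. □

First let $D'=D<\infty$. We have $\|u_0\|=d\ge R$ for large $n$. Also $d\le\sqrt nD_0$, because $\mathscr K$ contains the polynomials of degree less than $m$. By (5.3) and (5.4), $\|u_t\|\le Cd$ and $\Psi(t)\le d^2+CRd$. Then (5.1) and Lemma 6 give

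$$\|u_t\|^2=\Psi(t)+2\langle r_t,u_t\rangle\le d^2+Cd\log n,$$

$$\langle u_0,u_t\rangle=d^2+\langle u_0,\Pi y_t-\Pi\mu\rangle-\langle u_0,e_t\rangle\ge d^2-Cd\log n .$$

In the second line the middle term is nonnegative by the projection inequality. Hence

$$\|u_t-u_0\|^2\le Cd\log n. \tag{6.1}$$

We next approximate $u_t$ by a step function. Put $p=\lceil\sqrt d\,\rceil$. For an arc $g$, round $|g|$ down to the nearest number $\|g\|(1+1/p)^{-i}$, $i\ge0$, replace values below $\|g\|n^{-2}$ by $0$, and restore the sign. The result $g^\circ$ has at most $Cp\log n$ steps, and $\|g-g^\circ\|\le C\|g\|/p$. Since $g-g^\circ$ is monotone on each step,

$$|\langle\varepsilon,g-g^\circ\rangle|\le C\|g\|p^{-1/2}\log n .$$

By (2.2) with $L=0$ and with $L$ of order $\log n$, the vector $u_t$ is a sum of at most $C\log n$ arcs with total norm at most $Cd$, and of further arcs with total norm at most $CR$. Round the former and discard the latter. This gives a function $u_t^\circ$ with at most $Cp(\log n)^2$ steps and

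$$\|u_t-u_t^\circ\|\le C(\sqrt d+R),\qquad|\langle\varepsilon,u_t-u_t^\circ\rangle|\le Cd^{3/4}\log n .$$

By (6.1), $\|u_t^\circ-u_0^\circ\|\le C\sqrt{d\log n}$. Each step of this difference is an arc, so

$$|\langle\varepsilon,u_t^\circ-u_0^\circ\rangle|\le C\tau(\varepsilon)\,p^{1/2}\log n\,\sqrt{d\log n}\le Cd^{3/4}(\log n)^2 .$$

Integrate $\Psi'(t)=-2\langle\varepsilon,u_t\rangle$, and use $u_0=-da$ and (3.4). We obtain

$$\Delta(S,D)-\Delta_{l,D}=d^2+2d\langle a,\varepsilon\rangle+O\big(d^{3/4}(\log n)^2\big).$$

The bound is uniform in $D$. It passes to $D=\infty$, because projections on increasing closed convex sets converge to the projection on the closure of their union. The remainder is $o(d)$ and $\langle a,\varepsilon\rangle=O_P(1)$. Taking square roots completes the proof. □

**7. Proof of Theorem 5.** Divide $I$ into $q$ equal windows, where $q\le n^{1/(2m)}$. Divide each window by equidistant points $t_{-1}<t_0<\dots<t_{m+1}$ with spacing $w=1/((m+2)q)$. To the window attach the B-spline

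$$\psi(x)=\sum_{r=0}^m(-1)^r\binom mr\Big(\frac{x-t_r}{w}\Big)_+^{m-1},$$

where $x_+^0=\mathbf 1(x>0)$. These functions have disjoint supports. Since $h=o(w)$, (2.1) gives $cnw\le\|\psi\|^2\le Cnw$ for large $n$.

PROOF OF (i). Take

$$q=\lfloor n^{1/(2m)}\rfloor,\qquad\delta=\frac1{2m}-\frac1{2m+1},\qquad\theta=\sigma\sqrt{\delta\log n}.$$

The $q$ variables $\langle\varepsilon,\psi\rangle/\|\psi\|$ are independent $N(0,\sigma^2)$. The number exceeding $\theta$ is binomial with mean $n^{1/(2m+1)+\delta/2+o(1)}$.

By (1.3) and (3.4), $\|\hat\mu_{k,\infty}-\mu\|^2=O_P(n^{1/(2m+1)})$. By Bessel's inequality, only $o_P(n^{1/(2m+1)})$ windows have $|\langle\hat\mu_{k,\infty}-\mu,\psi\rangle|>\theta\|\psi\|/2$. So with probability tending to one, at least $n^{1/(2m+1)}$ windows have

$$\langle Y-\hat\mu_{k,\infty},\psi\rangle\ge\theta\|\psi\|/2 .$$

Add to $\hat\mu_{k,\infty}$ the best multiples of $s=\lfloor(l-k)/(m+1)\rfloor$ of these splines. This creates at most $(m+1)s$ new pieces and lowers the sum of squares by at least $s\theta^2/4$. □

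PROOF OF (ii). We use the second moment method for sparse alternatives [see Baraud (2002)]. Choose $2\gamma<\gamma'<1/(2m+1)$. Put $q=\lfloor n^{\gamma'}\rfloor$ and $b=c_0(\log n/(nw))^{1/2}$, and let

$$\mu_{0,n}(x)=2^{m+1}b\sum_{\text{windows}}\ \sum_{r=1}^m\Big(\frac{x-t_r}{w}\Big)_+^{m-1}.$$

Form $l-1$ disjoint groups of $q'=\lfloor q/(l-1)\rfloor$ windows. Select one window from each group, independently and uniformly. Let $\mu$ be $\mu_{0,n}$ minus the sum of the functions $b\psi$ of the selected windows.

The $(m-1)$st derivatives of $\mu_{0,n}$ and $\mu$ are step functions of total variation $O(qbw^{1-m})=o(1)$. The first is increasing. The second has exactly $l-1$ downward jumps, at the points $t_0$ of the selected windows. Hence $\mu_{0,n}\in\mathscr H_{m,1,D}$ and $\mu\in\mathscr H_{m,l,D}$ for large $n$.

Let $f\in\mathscr H_{m,j,\infty}$. In the interior of at least $l-j$ selected windows, $f^{(m-1)}$ is monotone. In such a window, $\mu^{(m-1)}$ jumps down at $t_0$ and up at $t_1$, each time by at least $bw^{1-m}$. One of these jumps is against the direction of $f^{(m-1)}$. Apply Lemma 1(iii) to $\mu-f$ on the interval of length $w$ centered at that jump. The window contributes at least $cnwb^2=cc_0^2\log n$ to $\|\mu-f\|^2$. This proves (3.6).

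Let $\Lambda$ be the likelihood ratio of the mixture over $\mu$ with respect to $\mu_{0,n}$. The splines are orthogonal, so under $\mu_{0,n}$

$$1\le E\Lambda^2\le\Big(1+\frac{n^{Cc_0^2/\sigma^2}}{q'}\Big)^{l-1}\le\exp\big(Cn^{2\gamma-\gamma'+Cc_0^2/\sigma^2}\big).$$

For small $c_0$ the right side tends to $1$. The total variation distance between the two distributions then tends to $0$, which proves (ii). □
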